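# Minimax Estimation Error for Complementary Labels Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Complementary Labels Learning with Augmented Classes (CLLAC), a classifier for $K$ known classes and one unseen class is trained from complementary labels and unlabeled data. At a given hypothesis complexity, the estimation error bound of Li et al. asks for order $K^2$ examples of each kind. We show that this cannot be avoided by selecting a member of the hypothesis set, but can be avoided by pruning its scores. Up to logarithms, the number of complementary labels becomes linear in $K$ at every fixed accuracy, and the number of unlabeled examples becomes independent of $K$. A lower bound matches our rate up to logarithms for each bounded surrogate loss separately. For the square loss with linear classifiers, a closed-form estimator attains a faster rate, optimal up to absolute constants, with no assumption on features or weights.

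**Keywords:** Complementary Labels, Augmented Classes, Minimax Rate

## 1. Introduction

A complementary label rules out one class instead of naming the right one. Such labels are cheap, but each says little when the number $K$ of classes is large. Their usefulness therefore depends on how the required sample size grows with $K$.

Ishida et al. [2, 3] constructed unbiased risk estimators for complementary labels, and Feng et al. [4] allowed several per instance. Zhang et al. [5] and Shu et al. [6] used unlabeled data to handle classes absent from training. Li et al. [1] joined the two settings in CLLAC. For $n$ complementary labels, $m$ unlabeled instances and Rademacher complexity $\sqrt{D/N}$ at sample size $N$, their main result (Theorem 5 of [1]) gives an estimation error of order
$$K\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\sqrt{D+\ln(1/\delta)}.\tag{1}$$
Hu et al. [7] later treated partial labels with augmented classes, again with a factor $K$ on both terms. To our knowledge, no matching lower bound for CLLAC was known.

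In this paper we determine the minimax estimation error.

- For every bounded loss, we replace the first factor $K$ in (1) by $\sqrt{Ks}$ and remove the second, up to logarithms (Theorem 4). Here $s$ is a pruning level, whose bias tends to zero uniformly in $K$ as $s$ grows.
- This trade-off is optimal up to logarithms for every nondegenerate loss. Learners that output a member of the hypothesis set cannot improve on (1) (Theorem 5).
- For the square loss, which is used in the experiments of [1], and linear classifiers in dimension $d$, we find the exact order of the error (Theorem 6). It becomes small at $n\asymp Kd\ln K$ and is eventually $K^2d/n+d/m$.

Several tools come from earlier work. Pruning extends the shift-and-truncate operation of sparsemax [8]. Our complexity measure is that of Lei et al. [9], and we pass from it to covering numbers as in Srebro et al. [10]. A price linear in $K$ is familiar for the 0-1 loss under bandit feedback [11], and the benefit of leaving the hypothesis set is familiar in aggregation [12]. Theorem 6 combines soft thresholding [13] with a leave-one-out argument in the style of Forster and Warmuth [14].

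## 2. Preliminaries

We first recall the two sampling models. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $\phi$ allows dependence on the loss.

### 2.1. Complementary Labels Learning

Let $(x,y)\sim p_{kc}$ with $y\in\{1,\dots,K\}$ and $K\ge2$. The learner sees $(x,\bar y)$, where $\bar y$ is uniform on the $K-1$ other classes. The vector $u=\mathbf 1-(K-1)e_{\bar y}\in\mathbb R^K$ satisfies
$$\mathbb E[u\mid x,y]=e_y,\tag{2}$$
which is the identity behind the estimator of [3].

### 2.2. Learning with Augmented Classes

All unseen classes share the label $K+1$. As in [1, 5], the test distribution is $p_{te}=\theta p_{kc}+(1-\theta)p_{ac}$, where $p_{ac}$ carries only the label $K+1$ and $\theta\in(0,1]$ is known.

## 3. Methodology

This section states the problem, builds the estimator and presents its guarantees. Proofs are in the appendices.

### 3.1. Problem Formalization

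The learner receives $n$ examples $(x_i,\bar y_i)$ and $m$ instances $x_i'$ from $p_{te}$, all independent. Scores lie in $[-z_0,z_0]$, and the surrogate $\phi:[-z_0,z_0]\to[0,1]$ is continuous. We allow $z_0=\infty$, and the range $[0,1]$ is a normalization. The one-versus-rest risk of $F=(f_1,\dots,f_{K+1})$ is
$$R(F)=\mathbb E_{p_{te}}\Big[\phi(f_y(x))+\sum_{k\ne y}\phi(-f_k(x))\Big].$$
The estimation error of $\hat F$ is $R(\hat F)-\inf_{F\in\mathcal H}R(F)$. A learner may output random scores, in which case $R$ averages over them. For convex $\phi$, their means do at least as well. We adopt the usual measurability conventions.

Call $g(z)=\phi(-z)-\phi(z)$ the *gain* of a score, and let $[-G,G]$ be its range. We assume that for some $D\ge1$, all $N$, and all pairs $(x_i,k_i)$,
$$\mathbb E_\sigma\sup_{F\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_i\,g(f_{k_i}(x_i))\le\sqrt{D/N},\tag{3}$$
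where the $\sigma_i$ are independent signs.

To relate this to [1], suppose that $\phi$ is $L_\phi$-Lipschitz and that $\mathbb E\sup_F N^{-1}\sum_{i,k}\sigma_{ik}f_k(x_i)\le C_{\mathcal F}/\sqrt N$ on every sample, as norm-based bounds provide. Jensen's inequality and contraction then give (3) with $D=\max\{1,4L_\phi^2C_{\mathcal F}^2\}$.

### 3.2. Unbiased Risk Estimator

**The price of pruning.** Define
$$l(\eta)=\min_z\,[\eta\phi(z)+(1-\eta)\phi(-z)],\qquad U(v)=v\,[\,l(1/v)-l(0)\,]\quad(v\ge1),$$
$$w(s)=U(2K/\theta)-U(s)\quad(1\le s\le K),\qquad w(K+1)=0.$$
The binary Bayes risk $l$ is concave, $1$-Lipschitz and symmetric about $1/2$. Hence $U$ increases to the finite limit $l'(0)$. In particular $w(s)\le l'(0)-U(s)$, which tends to zero and does not involve $K$.

**Pruning a classifier.** For $\gamma\in[-G,G]$, let $c(\gamma)$ be the minimum of $\mathbb E\phi(-Z)$ over random scores $Z$ with $\mathbb Eg(Z)=\gamma$. A minimizing $Z$ is said to *realize* $\gamma$. The function $c$ is convex. Let $\gamma_-$ minimize it.

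Fix $s\in\{1,\dots,K+1\}$. If $s\le K$, let $\gamma_0$ minimize $c(\gamma)-\theta\gamma/(2K)$. If $s=K+1$, let $\gamma_0=\gamma_-$. Put $q(t)=c(\gamma_0+t)-c(\gamma_0)$ for $0\le t\le G-\gamma_0$. Let $q'$ be its left derivative, with $q'(t)=0$ for $t\le0$.

Call $v\in\mathbb R^K$ *admissible* if it has fewer than $s$ positive entries and $\sum_kq'(v_k)\le1$. At an instance $x$:

1. Set $v_k=g(f_k(x))-\gamma_0$ for $k\le K$.
2. Take the least $\tau\ge0$ such that $v-\tau\mathbf 1$ is admissible, and set $b^F(x)=(v-\tau\mathbf 1)_+$.
3. Let $a^F(x)$ be $g(f_{K+1}(x))$ clipped to $[\gamma_-,-\gamma_-]$.

The pruned classifier $P_sF$ realizes the gain $\gamma_0+b_k^F(x)$ for $k\le K$, and the gain $a^F(x)$ for the augmented class. Write
$$A_F(x)=\sum_{k\le K}q(b^F_k(x))+c(-a^F(x)),\qquad B_F(x,y)=b_y^F(x)-a^F(x).$$

**Lemma 1.** For every $F$:

(i) $b^F(x)\in[0,2]^K$ has fewer than $s$ nonzero entries, and $|A_F|,|B_F|\le3$.

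(ii) As functions of the gain vector $(g(f_k(x)))_k$ in the supremum norm, $b^F$ is $2$-Lipschitz and $A_F,B_F$ are $3$-Lipschitz.

(iii) $R(P_sF)\le R(F)+\theta w(s)$.

**Proposition 2.** The statistic
$$\hat R_s(F)=\frac1m\sum_{i=1}^mA_F(x_i')-\frac\theta n\sum_{i=1}^n\big[\langle u_i,b^F(x_i)\rangle-a^F(x_i)\big]+Kc(\gamma_0)-\theta\gamma_0$$
is an unbiased estimator of $R(P_sF)$.

Our learner takes $\hat F\in\mathcal H$ minimizing $\hat R_s$ to within $m^{-1/2}$ and outputs $P_s\hat F$.

### 3.3. Theoretical Analysis

**Finite-sample upper bound.** Let $\Lambda=\ln(K(n+m))$ and $\delta\in(0,1)$, and put
$$\epsilon_s=\Lambda^2\Big(\theta\sqrt{\frac{Ks}n}+\frac1{\sqrt m}\Big)\sqrt{D+\ln(1/\delta)}.$$

**Lemma 3.** Assume (3) and $n\ge K\ln(2/\delta)$, and fix $F^*\in\mathcal H$. For an absolute constant $C$, with probability at least $1-\delta$, all $F\in\mathcal H$ satisfy
$$R(P_sF)-R(P_sF^*)\le\hat R_s(F)-\hat R_s(F^*)+C\epsilon_s.$$

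Together with Lemma 1, this gives the main result.

**Theorem 4.** Assume (3) and $n\ge K\ln(2/\delta)$. For each $s\in\{1,\dots,K+1\}$, with probability at least $1-\delta$,
$$R(P_s\hat F)-\inf_{F\in\mathcal H}R(F)\le\theta w(s)+C\Lambda^2\Big(\theta\sqrt{\frac{Ks}n}+\frac1{\sqrt m}\Big)\sqrt{D+\ln(1/\delta)},$$
where $C$ is an absolute constant.

The theorem extends to multiple complementary labels, which [1] leaves for future work. If each example excludes a uniformly random set of $r$ wrong classes, then $\sqrt{Ks/n}$ improves to $\sqrt{Ks/(rn)}$ (Appendix B).

**Minimax lower bound.** Optimizing over $s$ leads to
$$\Psi=\min_{1\le s\le K+1}\Big[w(s)+\sqrt{KsD/n}\Big].$$
If $l$ is constant, a constant classifier is Bayes optimal. For every other loss, $\Psi$ is the correct rate.

**Theorem 5.** Let $l$ be nonconstant, $K\ge3$, $\theta\in[1/4,3/4]$ and $D,n,m\ge1$. For each statement below there is a finite $\mathcal H$ satisfying (3) for which it holds.

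(a) Every learner has, on some distribution, expected estimation error
$$\gtrsim_\phi\min\{1,\ \Psi/\Lambda+\sqrt{D/m}\}.$$

(b) Every learner with output in $\mathcal H$ has, on some distribution, expected estimation error
$$\gtrsim_\phi\min\{1,\ K\sqrt{D/n}+K\sqrt{D/m}\}.$$

**Exact rate for linear classifiers.** Now let $\phi(z)=(1-z)^2/4$ on all of $\mathbb R$. Let $x\in\mathbb R^d$ have first coordinate $1$, and let $\mathcal H$ consist of all maps $x\mapsto Wx$. With $p=(\mathbf 1+F)/2$, the loss is $\|p-e_y\|^2$. Put $L=\max\{1,\ln(eK^3d/n)\}$ and
$$\Phi=\begin{cases}\min\{1,\sqrt{KLd/n}\},&n\le K^3d,\\ K^2d/n,&n>K^3d.\end{cases}$$

To predict at $x$, let $a=\lfloor(m+1)/2\rfloor$. Divide $x$ and $2a-1$ unlabeled instances by position into two groups of size $a$. Let $S_1,S_2$ be the sums of outer products in the groups, and let $S=S_1+S_2$. For $t=1,2$, set $h_t(z)=z^\top S_t^+z$ on the range of $S_t$ and $h_t(z)=\infty$ elsewhere. Define
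$$\beta=\min\Big\{1,\frac n{a\theta KL}\Big\},\qquad\chi_t=\mathbb 1[h_t\le\beta],\qquad\omega_j=\frac{a\theta}n\,(\chi_1+\chi_2)(x_j)\;x^\top S^+x_j,$$
$$\hat v=\sum_{j=1}^n\omega_ju_j,\qquad\nu^2=K\sum_j\omega_j^2+K^2L\max_j\omega_j^2.$$
Predict $p_{K+1}=1-\sum_j\omega_j$. For $k\le K$, predict $p_k=(\hat v_k-16\nu\sqrt L)_+$ if $n\le K^3d$, and $p_k=\hat v_k$ otherwise. When $n<KLd$, predict $p=e_{K+1}$ instead.

**Theorem 6.** For every distribution, this estimator has expected estimation error $\lesssim\theta\Phi+d/m$. If $K,d\ge3$, $m\ge d$ and $\theta\in[1/4,3/4]$, the minimax expected estimation error is $\asymp\Phi+d/m$.

## 4. Performance Comparison

We evaluate $\Psi$ for the usual losses, scaled to $[0,1]$.

- For the hinge loss on $[-1,1]$ and for the ramp and sigmoid losses, $l$ is affine on $[0,1/2]$, so $w(2)=0$.
- For the logistic loss with finite $z_0$, $l$ is affine near $0$, so $w(s)=0$ once $s\ge1+e^{z_0}$.
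- For the square loss on $[-1,1]$, $l(\eta)=\eta(1-\eta)$, so $w(s)\asymp1/s$ for $s\le K$.

The table assumes $n\ge KD$ and $m\ge D$, and omits logarithms and loss-dependent constants. Its last two rows are minimax optimal by Theorem 5.

| | Estimation error | $n$ for error $\varepsilon$ | $m$ for error $\varepsilon$ |
|---|---|---|---|
| Bound of [1] | $K\sqrt{D/n}+K\sqrt{D/m}$ | $K^2D/\varepsilon^2$ | $K^2D/\varepsilon^2$ |
| Hinge, ramp, sigmoid, logistic | $\sqrt{KD/n}+\sqrt{D/m}$ | $KD/\varepsilon^2$ | $D/\varepsilon^2$ |
| Square | $\min\{(KD/n)^{1/3},K\sqrt{D/n}\}+\sqrt{D/m}$ | $KD\min\{K,1/\varepsilon\}/\varepsilon^2$ | $D/\varepsilon^2$ |

Two points about [1] affect this comparison. First, its Proposition 2 omits the term $-\theta\,\mathbb E\sum_{k\le K}g(f_k(x))$. We use the test risk, as its Lemma 1 does. Second, it does not define the Rademacher complexity of a vector-valued class, and we use the standard vector definition from Section 3.1. If the complexity of a single score were meant, (1) would fail for every learner, as shown at the end of Appendix D.

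## 5. Conclusion

Pruning the scores before estimating the risk makes the cost of complementary labels linear in the number of classes. The resulting rate is optimal for each loss up to logarithms, and the rate for linear classifiers with the square loss is exact up to constants.

Theorem 4 uses a complexity bound valid on every sample, and its objective is generally nonconvex. Theorem 6 holds in expectation. Removing these restrictions, and the remaining logarithms, is left open.

## Appendix A. Proofs of Lemma 1 and Proposition 2

The graph of $c$ is the lower boundary of the convex hull of the compact planar set $\{(g(z),\phi(-z))\}$. Hence $c$ is convex and continuous. Replacing $Z$ by $-Z$ gives $c(-\gamma)=c(\gamma)-\gamma$, so $\gamma_-\le0$. Also $\min c=l(0)$ and
$$U(v)=\min_\gamma\,[\,v(c(\gamma)-l(0))-\gamma\,].\tag{4}$$
A score vector with gains $\gamma_1,\dots,\gamma_{K+1}$ has loss at least $\sum_kc(\gamma_k)-\gamma_y$. Equality holds for scores that realize these gains.

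*Proof of (i) and (ii).* The function $q$ is convex and nondecreasing, and $q'$ is nondecreasing and left-continuous. Admissibility is therefore preserved by lowering entries and by increasing limits, so $\tau$ exists.

If $\|v-\tilde v\|_\infty\le\varepsilon$, then $\tilde v-(\tau(v)+\varepsilon)\mathbf 1\le v-\tau(v)\mathbf 1$. Thus $\tau$ is $1$-Lipschitz and $b^F$ is $2$-Lipschitz. For nonnegative admissible $b$ and $\tilde b$, convexity gives
$$\sum_kq(b_k)-\sum_kq(\tilde b_k)\le\sum_kq'(b_k)(b_k-\tilde b_k)\le\|b-\tilde b\|_\infty.$$
Taking $\tilde b=0$ shows $\sum_kq(b_k)\le2$. On $[\gamma_-,-\gamma_-]$, the function $c(\gamma)$ is nondecreasing and $c(\gamma)-\gamma=c(-\gamma)$ is nonincreasing, so $c$ is $1$-Lipschitz there. These facts give (i) and (ii).

*Proof of (iii).* Clipping the last gain increases neither $c(\gamma)$ nor $c(\gamma)-\gamma$. Put $\rho=c(\gamma_0)-l(0)$. Raising all known-class gains below $\gamma_0$ to $\gamma_0$ increases the loss by at most $K\rho$.

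The shift by $\tau$ then does not increase the loss when $y=K+1$. When $y\le K$, it increases the loss by at most
$$\tau-\sum_k\big[q((v_k)_+)-q((v_k-\tau)_+)\big]=\int_0^\tau\Big[1-\sum_kq'(v_k-t)\Big]dt.$$
For $t<\tau$, the vector $v-t\mathbf 1$ is not admissible. If $s=K+1$, the integrand is therefore negative, and $\rho=0$, which proves the claim.

Let $s\le K$. Either the integrand is negative, or $t$ is below the $s$-th largest entry $v_{(s)}$. In the second case the integrand is at most $1-sq'(v_{(s)}-t)$. By (4), the integral is at most
$$\int_0^{G-\gamma_0}(1-sq'(t))_+\,dt=\max_t\,[t-sq(t)]\le s\rho-\gamma_0-U(s).$$
Since $\theta s\le K$, the risk increases in total by at most $\theta[2K\rho/\theta-\gamma_0-U(s)]$. By (4) and the choice of $\gamma_0$, this equals $\theta w(s)$. $\square$

*Proof of Proposition 2.* The loss of $P_sF$ on label $K+1$ is $Kc(\gamma_0)+A_F(x)$. Its loss on $y\le K$ is this quantity minus $\gamma_0+B_F(x,y)$. Take expectations and use (2). $\square$

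## Appendix B. Proofs of Lemma 3 and Theorem 4

We use the following form of the covering theorem of Alon et al. [15].

**Theorem 7** ([15]). There are absolute constants $C,c_1>0$ with the following property. If $0<\varepsilon\le1$ and a class of $[-1,1]$-valued functions has fat-shattering dimension $V$ at margin $c_1\varepsilon$, then on any $N$ points it contains an $\varepsilon$-net in the supremum norm of log-cardinality at most $C(V+1)\ln^2(2N/\varepsilon)$.

On $V$ pairs shattered at margin $\varepsilon$, the left side of (3) is at least $\varepsilon$. Hence $V\le D/\varepsilon^2$. On either sample, the gain vectors of $\mathcal H$ thus have $\varepsilon$-nets of log-cardinality
$$\lesssim D\Lambda^2/\varepsilon^2\qquad(e^{-2\Lambda}\le\varepsilon\le1).\tag{5}$$

*Proof of Lemma 3.* Let $y_i$ be the hidden labels. For an array $v=(v_i)_{i\le n}$ of vectors in $\mathbb R^K$, put $N(v)=n^{-1}\sum_i\langle u_i-e_{y_i},v_i\rangle$. Writing $\hat{\mathbb E}$ for sample means,
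$$\hat R_s(F)-R(P_sF)=(\hat{\mathbb E}-\mathbb E)A_F-\theta(\hat{\mathbb E}-\mathbb E)B_F-\theta N(b^F).\tag{6}$$

By Lemma 1, bound (5) also holds for the classes $\{A_F\}$ and $\{B_F\}$. Symmetrization, Dudley's integral truncated at $1/m$, and McDiarmid's inequality give, with probability at least $1-\delta/4$,
$$\sup_F|(\hat{\mathbb E}-\mathbb E)A_F|\lesssim\Lambda^2\sqrt{D/m}+\sqrt{\ln(8/\delta)/m}.$$
The same holds for $B_F$ with $n$ in place of $m$. It remains to bound $N(b^F)$ from above uniformly in $F$, and $N(b^{F^*})$ from below.

Condition on all $(x_i,y_i)$. Let $v$ be a fixed array in which each $v_i$ has at most $s$ nonzero entries, all of size at most $\varepsilon$. Each summand of $N(v)$ is centered, is bounded by $2K\varepsilon$, and has variance at most $K\|v_i\|^2\le Ks\varepsilon^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|N(v)|\lesssim\varepsilon\big(\sqrt{Kst/n}+Kt/n\big).\tag{7}$$
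Since $n\ge K\ln(2/\delta)$, this gives $|N(b^{F^*})|\lesssim\sqrt{Ks\ln(8/\delta)/n}$ with probability at least $1-\delta/4$.

For the uniform bound, we use that every entry of $u_i-e_{y_i}$ is at most $1$. Let $T=C(D\Lambda^2+\ln(1/\delta))$ with $C$ large. If $KT\ge sn$, then $N(b^F)\le2s\le2\sqrt{KsT/n}$ for all $F$.

Otherwise put $\varepsilon_j=2^{-j}$, and let $J$ be the least index with $\varepsilon_J\le\sqrt{KT/(sn)}$. Then $J\lesssim\Lambda$. Let $F_j$ be a member of the $\varepsilon_j$-net that approximates $F$, and define
$$v^j=(b^{F_j}-2\varepsilon_j)_+\quad(0\le j\le J),\qquad v^{-1}=0.$$
By Lemma 1, $0\le b^F-v^j\le4\varepsilon_j$ entrywise on the sample. Each increment $v^j-v^{j-1}$ is therefore supported within the support of $b^F$, and its entries have size at most $8\varepsilon_j$.

By (5), there are at most $\exp(O(D\Lambda^24^j))$ increments at level $j$, and they do not depend on the $\bar y_i$. Apply (7) to each with $t=T4^j$. The total failure probability is at most $\delta/4$. The remainder $b^F-v^J$ is nonnegative and has at most $s$ nonzero entries per example, so $N(b^F-v^J)\le4s\varepsilon_J$. Hence
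$$\sup_FN(b^F)\lesssim(J+1)\sqrt{\frac{KsT}n}+\frac{KT}{n\varepsilon_J}+s\varepsilon_J\lesssim\Lambda\sqrt{\frac{KsT}n}.$$
Subtracting (6) for $F$ from (6) for $F^*$ completes the proof. $\square$

*Proof of Theorem 4.* Choose $F^*$ with risk within $m^{-1/2}$ of the infimum. Apply Lemma 3 to $\hat F$, and then Lemma 1(iii) to $F^*$. $\square$

*Multiple complementary labels.* For an excluded set $\bar Y$ of size $r$, put $\kappa=(K-1)/r$ and $u=\mathbf 1-\kappa\mathbf 1_{\bar Y}$. Then (2) holds. Each entry of $u-e_y$ is at most $1$, and its size and variance are at most $\kappa$. The entries are negatively associated [16], so Bernstein's inequality applies separately to the positive and negative parts of $v$. This gives (7) with $\kappa$ in place of $K$. The rest of the proof goes through with the same replacement.

## Appendix C. Proof of Theorem 5

We use a standard testing fact. Suppose a parameter has independent coordinates, each uniform on $M\ge2$ values. Suppose also that changing one coordinate changes the law of the data by Kullback–Leibler (KL) divergence at most $(\ln M)/10$. Then any guess of a given coordinate is wrong with probability at least $1/4$. To see this, condition on the other coordinates, and apply Fano's inequality if $M\ge4$ and Pinsker's inequality if $M\le3$. Below, we bound KL by $\chi^2$ for each example.

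Let $\mu=-l''$ be the curvature measure on $(0,1)$. It is nonzero, symmetric about $1/2$, and has mass at most $2$. Put
$$\Gamma(t,\Delta)=\tfrac12\int(\Delta-|\eta-t|)_+\,\mu(d\eta).$$
When $[t-\Delta,t+\Delta]\subset[0,1]$, this equals $l(t)-\frac12[l(t-\Delta)+l(t+\Delta)]$. Thus the excess binary losses of any score at the two posteriors $t\pm\Delta$ sum to at least $2\Gamma(t,\Delta)$.

**Step 1: choosing two posteriors.** Let $0<a\le1/4$ and $0<\xi\le a\mu([a,2a])/256$. We claim that there are $t\in[3a/4,9a/4]$ with $t\le1/2$, and $\Delta\le a/8$, such that
$$\Gamma(t,\Delta)=\xi,\qquad\Delta\zeta\le32\xi,\qquad\text{where }\zeta=\mu([t-\Delta,t+\Delta]).\tag{8}$$

We use a point selection of Ekeland type. One of eight equal closed subintervals of $[a,2a]$ has at least an eighth of its mass. At its center $t$ we have $\Gamma(t,a/8)\ge\xi$, so $\Gamma(t,\Delta)=\xi$ for some $\Delta\le a/8$. Whenever some $t'$ with $|t'-t|\le\Delta$ has $\Gamma(t',\Delta/2)>\xi$, move to $t'$ and choose a new radius below $\Delta/2$ at which $\Gamma=\xi$.

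The process stops because $\Gamma(t,\Delta)\le\Delta$, and the total displacement is at most $a/4$. At the end, cover $[t-\Delta,t+\Delta]$ by four closed intervals of radius $\Delta/4$. Each has mass at most $8\xi/\Delta$, which gives (8). If $t>1/2$, replace it by $1-t$.

The gain of a Bayes score is minus a supergradient of $l$. Hence the Bayes gains at $t\pm\Delta$ differ by at most $\zeta$. Set $J=\lfloor4D/\zeta^2\rfloor$, so that $J\ge\max\{1,2D/\zeta^2\}$.

**Step 2: complementary labels.** Put $k_a=\min\{K,1/a\}$ and $h=\max\{1,\lfloor k_a/5\rfloor\}$. Then $2h\le K-1$ and $2ht\le1$. Take $J$ points of mass $\theta/J$ each, and place the augmented class on one further point.

For $\sigma\in\{\pm1\}^J$, the posterior at point $j$ is $t+\sigma_j\Delta$ on each of $h$ classes and $t-\sigma_j\Delta$ on each of $h$ others. The remaining $1-2ht$ goes to class $K$. Fix a Bayes score for each posterior value, and let $\mathcal H$ consist of the resulting Bayes classifiers. If point $j$ occurs $N_j$ times in (3), the left side is at most
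$$\frac\zeta{2N}\sum_j\sqrt{N_j}\le\frac\zeta2\sqrt{J/N}\le\sqrt{D/N}.\tag{9}$$

The unlabeled law does not depend on $\sigma$. Since $t+\Delta\le17/32$, changing one sign has KL divergence
$$\lesssim\frac{nh\Delta^2}{JK}\lesssim\frac{nh\xi^2}{KD}.$$
Any prediction at point $j$ has conditional excess risk below $2h\xi$ for at most one value of $\sigma_j$. Choose $\xi$ to be a small multiple of $\min\{a\mu([a,2a]),\sqrt{KD/(hn)}\}$. The testing fact gives expected error
$$\gtrsim\min\big\{k_a\,a\,\mu([a,2a]),\ \sqrt{Kk_aD/n}\big\}.\tag{10}$$

**Step 3: choosing the scale.** Fix $a_0\le1/4$, depending only on $\phi$, with $\mu([a_0,2a_0])>0$. Let $r=\sqrt{KD/n}$. If $\Psi\le4r$, then (10) at $a_0$ is $\gtrsim_\phi\min\{1,\Psi\}$.

Otherwise let $s=\lfloor(\Psi/2r)^2\rfloor$. Since $\Psi\le r\sqrt{K+1}$, we have $4\le s\le K$. The definition of $\Psi$ gives $w(s)\ge\Psi/2$. From $U(v)=l'(0)-\int(1-v\eta)_+\mu(d\eta)$ and $\theta\ge1/4$, we obtain
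$$\Psi/2\le w(s)\le\int_{(0,1/s)}\min\{1,8K\eta\}\,\mu(d\eta).$$
The region $\eta<\Psi/(64K)$ contributes at most $\Psi/4$. Because $\Psi\ge n^{-1/2}$, the rest is covered by $O(\Lambda)$ intervals $[a,2a]$ with $a=2^{-i}/s$ and $i\ge1$. On such an interval the integrand is at most $16k_aa$. One of them therefore has $k_aa\mu([a,2a])\gtrsim\Psi/\Lambda$. It also has $k_a\ge s$, so (10) is $\gtrsim\Psi/\Lambda$.

**Step 4: unlabeled data.** Apply Step 1 at $a_0$, and take $J$ pairs of points $(j,\pm)$. Each point has class-1 mass $\alpha=a_0/(16J)$ and augmented mass $\alpha(1/\eta-1)$, where $\eta=t\pm\sigma_j\Delta$. The total mass of each class does not depend on $\sigma$, and all these masses sum to at most $1/5$. One further point completes the known mass to $\theta$ and the augmented mass to $1-\theta$.

The nonzero posteriors at $(j,\pm)$ are $\eta$ and $1-\eta$. By symmetry of $\mu$, (9) again holds for the Bayes classifiers. The labeled law does not depend on $\sigma$, and changing one sign has KL divergence $\lesssim_\phi m\Delta^2/J\lesssim m\xi^2/D$. Any prediction on a pair contributes excess risk at least $\alpha\xi$ for one of the two signs. Taking $\xi\asymp_\phi\min\{1,\sqrt{D/m}\}$ small enough gives error $\gtrsim_\phi\xi$. The larger of this bound and that of Step 3 proves (a).

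**Step 5: outputs in $\mathcal H$.** Fix $z$ with $g(z)>0$, and let $J=\lfloor D\rfloor$ and $0<\alpha\le1/2$. In both constructions below, $\mathcal H$ makes $J$ independent binary choices and keeps all other scores fixed. Thus (9) holds with $\zeta=2$. Leftover mass is placed on one further point.

First take $J$ points of mass $\theta/J$, with posteriors $(1\pm\sigma_j\alpha)/(2h)$ on two groups of $h=\lfloor K/2\rfloor$ classes. At each point, a hypothesis gives score $z$ to one group and $-z$ to the other. A wrong choice costs $\asymp_\phi\alpha/J$, and changing one sign has KL divergence $\lesssim n\alpha^2/(JK^2)$. This gives error $\gtrsim_\phi\min\{1,K\sqrt{D/n}\}$.

Next take $J$ pairs of augmented-class points with masses $(1-\theta)(1\pm\sigma_j\alpha)/(2J)$. A hypothesis gives all known classes the score $z$ at one point of each pair and $-z$ at the other. A wrong choice costs $\asymp_\phi K\alpha/J$, and changing one sign has KL divergence $\lesssim m\alpha^2/J$. This gives error $\gtrsim_\phi K\min\{1,\sqrt{D/m}\}$, and (b) follows. $\square$

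## Appendix D. Proof of Theorem 6

If $n<KLd$, then $\Phi=1$ and the prediction $e_{K+1}$ has risk $2\theta$. For the upper bound we may therefore assume $n\ge KLd$.

**Step 1: leverage.** Let $z$ be a fresh test instance. Its leverage among itself and group $t$ is $h_t(z)/(1+h_t(z))$, read as $1$ when $h_t(z)=\infty$. Leverages sum to at most $d$, so by exchangeability its mean is at most $d/(a+1)$. Since $\beta\le1$ and $\theta p_{kc}\le p_{te}$,
$$\mathbb E_{te}[1-\chi_t]\le\frac{2d}{a\beta},\qquad\theta\,\mathbb E_{kc}[\chi_th_t]\le\mathbb E_{te}[\chi_th_t]\le\frac{2d}a.\tag{11}$$
These expectations include the group. Also $z^\top S^+z\le h_t(z)$, because $S\succeq S_t$.

**Step 2: the predictor with true labels.** Put $\tilde y=e_y-e_{K+1}\in\mathbb R^{K+1}$, which vanishes on the augmented class. Denote the $2a$ grouped instances by $z_i$, with hidden vectors $\tilde y_i'$. Define
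$$T=\sum_i\tilde y_i'z_i^\top,\qquad\hat T=\frac{a\theta}n\sum_j(\chi_1+\chi_2)(x_j)\,\tilde y_jx_j^\top,\qquad p^\circ(x)=e_{K+1}+\hat TS^+x.$$
The matrix $\hat TS^+$ is invariant under permutations within the groups and under swapping the groups. Hence the expected risk of $p^\circ$ is the expected average loss of this matrix on the $z_i$. The least-squares fit $TS^+$ has expected average loss at most $\inf_{\mathcal H}R$. Writing $\|V\|_*^2=\operatorname{tr}(VS^+V^\top)$, Pythagoras' theorem gives
$$\mathbb ER(p^\circ)-\inf_{\mathcal H}R\le\frac1{2a}\mathbb E\|T-\hat T\|_*^2.$$

Condition on group 1, and put $M_1=\mathbb E_{te}[\chi_1\tilde yx^\top]=\theta\,\mathbb E_{kc}[\chi_1\tilde yx^\top]$. Let $I_2$ index group 2. Then $T-\hat T$ is the sum of
$$\sum_{i\in I_2}(1-\chi_1(z_i))\tilde y_i'z_i^\top,\qquad\sum_{i\in I_2}\chi_1(z_i)\tilde y_i'z_i^\top-aM_1,\qquad aM_1-\frac{a\theta}n\sum_j\chi_1(x_j)\tilde y_jx_j^\top,$$
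and of the three terms obtained by swapping the groups.

The matrix $(z_i^\top S^+z_{i'})_{i,i'}$ is an orthogonal projection, so the first term has squared norm at most $2\sum_{i\in I_2}(1-\chi_1(z_i))$. The other two are centered sums of independent matrices whose rows lie in the range of $S_1$. For these we bound $S^+$ by $S_1^+$ and add variances. By (11), the three expected squared norms are $O(d/\beta)$, $O(d)$ and $O(a\theta d/n)$. Therefore
$$\mathbb ER(p^\circ)-\inf_{\mathcal H}R\lesssim\frac dm+\frac{\theta KLd}n\le\frac dm+\theta\Phi.\tag{12}$$

The same symmetry, with $\sum_i(z_i^\top S^+x_j)^2=x_j^\top S^+x_j$ and (11), gives $\mathbb E\sum_j\omega_j^2\lesssim\theta d/n$. By Cauchy–Schwarz, $\omega_j^2\le(2a\theta/n)^2\beta\,x^\top S^+x$, and $\mathbb E[x^\top S^+x]\le d/(2a)$. Hence
$$\mathbb E\nu^2\lesssim\theta Kd/n.\tag{13}$$

**Step 3: complementary-label noise.** We have $p_{K+1}=p^\circ_{K+1}$. Condition on everything except the $\bar y_j$. For $k\le K$, write $v=p_k^\circ(x)$ and $Z=\hat v_k-v$. By (2), $Z$ is a centered sum of independent terms. Its variance is at most $\nu^2$, and each term has size at most $\nu/\sqrt L$.

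If $n>K^3d$, the noise adds at most $K\,\mathbb E\nu^2\lesssim\theta\Phi$ to the risk.

Otherwise let $\lambda=16\nu\sqrt L$. We may assume $\nu>0$, since $p=p^\circ$ when $\nu=0$. For $t\ge\lambda/4$, Bernstein's inequality gives $\Pr(Z>t)\le e^{-t\sqrt L/(2\nu)}$. Integration yields $\mathbb E(Z-\lambda/4)_+^2\le8\nu^2e^{-2L}$. Let $o\in\{0,1\}$ indicate that the test label is $k$. We claim that
$$\mathbb E(p_k-o)^2\le(v-o)^2+2\lambda o+8\nu^2e^{-2L}.\tag{14}$$
If $v\le3\lambda/4$, this follows from $0\le p_k\le(Z-\lambda/4)_+$ and $2ov\le2\lambda o$. If $v>3\lambda/4$, then $(p_k-o)^2\le(v+Z-\lambda-o)^2$. The mean of the right side is at most $(v-o)^2+2\lambda o-\lambda^2/2+\nu^2$, which proves (14).

Sum (14) over $k\le K$. The test label is a known class with probability $\theta$. By Cauchy–Schwarz and (13), the added risk is
$$\lesssim\theta\sqrt{KLd/n}+\theta(K^2d/n)e^{-2L}\lesssim\theta\Phi,$$
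since $e^{-2L}\le\sqrt{n/(K^3d)}$. With (12), this proves the upper bound.

**Step 4: lower bound.** On $d$ linearly independent instances every classifier is linear, so $\mathcal H$ contains the Bayes classifier. The construction in Step 4 of Appendix C, with $t=1/2$, $a_0=1/4$, $J=\lfloor(d-1)/2\rfloor$ and $\Delta^2$ a small multiple of $d/m$, has $\xi=\Delta^2$. It gives error $\gtrsim d/m$.

For the other term, take $d-1$ points of mass $\theta/(d-1)$, and place the augmented class on the last point. For $1\le s\le K/2$, form $s$ disjoint blocks of $M=\lfloor K/s\rfloor$ classes. At each point, choose one class uniformly in each block. Give every known class posterior $(1-s\alpha)/K$, and add $\alpha\le1/(4s)$ to each chosen class.

Put $r^2=Kd/n$. All posteriors are at most $7/12$, so changing one choice has KL divergence $\lesssim\alpha^2/r^2$. A prediction has squared error below $\alpha^2/2$ on a block for at most one choice. The testing fact, with $\alpha^2$ a small multiple of $\min\{s^{-2},r^2\ln M\}$, gives error
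$$\gtrsim\min\{1/s,\ sr^2\ln M\}.$$

- If $Kr<1$, take $s=\lfloor K/2\rfloor$. The bound is $\gtrsim Kr^2$.
- If $Kr\ge1$ and $r^2L\le1/4$, take $s=\lfloor1/(2r\sqrt L)\rfloor$. Then $M\ge\lfloor2Kr\rfloor$, so $\ln M\gtrsim L$ and the bound is $\gtrsim r\sqrt L$.
- If $Kr\ge1$ and $r^2L>1/4$, take $s=1$. Then $r^2\ln K\gtrsim1$ and the bound is $\gtrsim1$.

In each case the error is $\gtrsim\Phi$. $\square$

*Complexity of a single score.* In the last construction, take $d=K^2$, $n=m=K^5$ and $s=\lfloor K/2\rfloor$, so that $\alpha\asymp1/K$. Let $\mathcal H$ contain only the Bayes classifiers, whose scores lie in $[-1,1]$. Every learner has expected error $\gtrsim1/K$. Yet each single score has Rademacher complexity $\lesssim\alpha\sqrt{d/N}\lesssim N^{-1/2}$. With that reading of the complexity, integrating (1) over $\delta$ would give expected error $O(K^{-3/2})$, which is impossible for large $K$.
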